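# The Price of Subset-Competitiveness in Online Set Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

Frameworks for online algorithms with predictions often require their constituent algorithms to be *subset-competitive*: the cost must be charged to the requests online, so that every subset of requests pays little compared with its own optimum. We ask whether a set cover instance that has a competitive algorithm must also have a subset-competitive one. For weighted set cover, the answer is no. We construct systems of $m$ sets with an $O(1)$-competitive algorithm on which every subset-competitive algorithm loses $\Omega(\log m)$, and we show that this is tight. For unweighted set cover, the loss is exponentially smaller but still unbounded. A deterministic $\beta$-competitive algorithm can be made $(\log\log m)^{\mathrm{poly}(\beta)}$-subset-competitive, and an exponent polynomial in $\beta$ is necessary. The same bounds measure how far the online primal-dual method with non-decreasing duals can be from the true competitive ratio of an instance.

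## 1 Introduction

Azar, Panigrahi, and Touitou [4] obtain discrete-smooth algorithms with predictions by merging two online algorithms. Their analysis needs more than competitiveness. Each algorithm must assign a charge to every request when it arrives (an *online amortization*), and the charges must pay for its solution. Moreover, the charges of any subset of the requests must be competitive against the optimum for that subset (*subset-competitiveness*). They establish this property, in a prize-collecting form called *Lagrangian*, by separate arguments for facility location and set cover.

For fractional set cover with $m$ sets, the stronger guarantee appears to come for free: the ratio is $O(\log m)$ with or without it. However, this compares only the worst set systems. A particular system, such as the family of sets proposed by a predictor, may allow a much better competitive ratio. This raises the following question.

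> If a set system has a $\beta$-competitive algorithm, how good a subset-competitive algorithm must it have?

The question also matters without predictions. Nonnegative charges are $\sigma$-subset-competitive exactly when, after division by $\sigma$, they are feasible for the dual of the set cover LP. Thus, we are asking whether every competitive ratio can be certified by a dual solution that is built online.

### 1.1 Our Results

Throughout, the set system is known in advance, competitive ratios have no additive term, and running time is unrestricted.

**Weighted Set Cover.** Our first result is that subset-competitiveness can erase the entire advantage of an easy instance.

**Theorem 1.1.** *For arbitrarily large $m$, there is a system of $m$ sets with two distinct costs that has a deterministic $O(1)$-competitive algorithm, but on which every $\sigma$-subset-competitive algorithm has $\sigma=\Omega(\log m)$. The lower bound holds even for randomized and fractional algorithms.*

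For constant $\beta$, this is the largest possible gap, even for integral algorithms.

**Theorem 1.2.** *If a system of $m\ge2$ sets has a deterministic $\beta$-competitive algorithm, then it has a deterministic Lagrangian $O(\beta\log(2\beta)\log m)$-subset-competitive algorithm.*

**Unweighted Set Cover.** Our main technical result is that the gap is exponentially smaller when all sets have the same cost.

**Theorem 1.3.** *If a system of $m\ge16$ unit-cost sets has a deterministic $\beta$-competitive algorithm, then it has a deterministic $(\log\log m)^{O(\beta^5)}$-subset-competitive algorithm. It also has a randomized Lagrangian algorithm with this guarantee.*

The dependence on $m$ cannot be removed, and the exponent must be $\Omega(\sqrt\beta)$.

**Theorem 1.4.** *Fix an integer $b\ge1$. For arbitrarily large $m$, there is a system of $m$ unit-cost sets that has a deterministic $24(b+1)^2$-competitive algorithm, but on which every $\sigma$-subset-competitive algorithm, even randomized and fractional, has $\sigma=\Omega_b((\log\log m)^b)$.*

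**The Role of Irrevocability.** Both lower bounds persist if old charges may be increased. Both disappear if old charges may be cancelled.

**Theorem 1.5.** *If a set system has a deterministic $\beta$-competitive algorithm, then it has one whose charges are assigned on arrival, may later be reset to zero, and at all times pay for the solution and are $4\beta^2$-subset-competitive.*

These theorems also compare online covering with its dual, online fractional packing, on a fixed $0/1$ matrix. With unit costs, a deterministic $O(1)$-competitive covering algorithm implies a $\mathrm{poly}(\log\log m)$-competitive packing algorithm. With general costs, it implies only $O(\log m)$, which holds for every matrix.

### 1.2 Our Techniques

The lower bounds use layers of geometrically increasing size. When the layers are requested in order, each must essentially pay for itself, so a set that meets all layers is charged once per layer. The difficulty is to make such an instance easy on *all* request sequences. We arrange that, at every scale of the optimum, the small layers can be bought outright, while the large layers are so sparse that a few requests reveal what to buy.

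The unweighted upper bound rests on a structural consequence of competitiveness. Consider a collection of elements that no set meets too often. We show that it carries a digraph of small out-degree in which every moderately large subset of a set spans an arc. Otherwise, the minimax theorem gives a distribution on such subsets with small pairwise correlations. Either many elements of a typical subset have similar marginal probabilities, or many have widely separated ones. Each case yields a request sequence that defeats the competitive algorithm. Our algorithm never finds this digraph, which is used only to bound its purchases.

**Related Work.** Online set cover was introduced by Alon et al. [1]. Subset-competitiveness appears in [3] for predictions of the input, and in its Lagrangian and amortized form in [4]. Ameli, Sanità, and Venzin [2] give a framework for input predictions that avoids the property. To our knowledge, its price on a fixed set system has not been studied.

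The closest earlier separation is due to Buchbinder and Naor [5]. For general nonnegative matrices, they show that online packing must depend logarithmically on the range of the coefficients, whereas covering need not. Relatedly, Gupta and Nagarajan [7] allow dual variables to decrease. For $0/1$ matrices that gap vanishes, and both fractional problems have worst-case ratio $\Theta(\log m)$. Our layers play the role of varying coefficients within a $0/1$ matrix.

The construction for Theorem 1.4 is a recursive version of the graphs of Pyber, Rödl, and Szemerédi [10]. In Appendix A, sampling in proportion to degree follows Janzer and Sudakov [8], and the final union bound is a compression argument in the style of Littlestone and Warmuth [9].

## 2 The Framework

A set system consists of a finite universe $E$, a family $U$ of $m$ sets covering $E$, and costs $c(S)>0$. We write $\mathrm{OPT}(Q)$ and $\mathrm{LP}(Q)$ for the integral and fractional optima on requests $Q$. Let $w(q)$ be the cost of the cheapest set containing $q$. For $x\in\mathbb R_{\ge0}^U$, let $x(q):=\sum_{S\ni q}x_S$. We write $\log$ for the base-2 logarithm.

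**Definition 2.1** (following [4]). An *online amortization* of ALG assigns each request a charge $\mathrm{oa}(q)$, determined by the requests so far and the random bits, such that $\mathrm{ALG}(Q)\le\sum_{q\in Q}\mathrm{oa}(q)$ for every input $Q$. The algorithm is *$\sigma$-subset-competitive* if it has an online amortization with
$$\mathbb E\sum_{q\in Q'}\mathrm{oa}(q)\le\sigma\cdot\mathrm{OPT}(Q')\qquad\text{for all }Q'\subseteq Q.$$

In the prize-collecting problem, a request $(q,\pi)$ may be rejected at penalty $\pi$. The *Lagrangian* property replaces the right-hand side above by $\sigma$ times the buying cost plus $O(1)$ times the penalty cost of any solution for $Q'$. Taking infinite penalties shows that it implies the plain property.

For nonnegative charges, it suffices to verify
$$\mathbb E\sum_{q\in Q:\,q\in S}\mathrm{oa}(q)\le\sigma\, c(S)\qquad\text{for all }S\in U,\tag{1}$$
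since we can sum (1) over the sets of a solution. If in addition $\mathbb E\,\mathrm{oa}(q)=O(\pi)$ for each request, the Lagrangian property follows, as in [4, Proposition C.2].

**Lazy algorithms.** A request is a *mistake* if it is uncovered on arrival. From now on, $A$ is a deterministic $\beta$-competitive algorithm, and $A(Q)$ denotes both its solution and the cost of that solution. We may assume that $A$ is *lazy*, meaning that it ignores all requests other than mistakes. Indeed, withholding these requests can only decrease the optimum. Each mistake $q$ costs $A$ at least $w(q)$.

**Observation 2.2.** *For all $X\subseteq E$, $x\in\mathbb R^U_{\ge0}$ and $\lambda>0$,*
$$\mathrm{OPT}(X)\le\lambda\sum_Sc(S)x_S+\sum_{q\in X}e^{-\lambda x(q)}w(q).$$

This is standard randomized rounding: buy each $S$ independently with probability $1-e^{-\lambda x_S}$, and cover the remaining elements individually.

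**Lemma 2.3.** $A(Q)\le2\beta\ln(2\beta)\cdot\mathrm{LP}(Q)$.

*Proof.* Let $X$ be the set of mistakes, so that $w(X)\le A(Q)\le\beta\,\mathrm{OPT}(X)$. Observation 2.2 with $\lambda=\ln(2\beta)$ gives $A(Q)\le\beta\ln(2\beta)\,\mathrm{LP}(Q)+A(Q)/2$. □

*Proof of Theorem 1.5.* Run $A$, and declare each mistake *active* on arrival. Whenever the active mistakes in some set $S$ have total $w$-weight above $2\beta c(S)$, deactivate all of them. An active mistake $q$ has charge $2\beta w(q)$, and every other request has charge zero. Then (1) holds with $\sigma=4\beta^2$.

Let $X$ be the set of all mistakes and $X'$ the set of active ones. The sets that caused deactivations cover $X\setminus X'$ and cost at most $w(X)/(2\beta)$. Hence
$$A(Q)\le\beta\,\mathrm{OPT}(X)\le A(Q)/2+\beta w(X').$$
Thus $A(Q)\le2\beta w(X')$, which is the total charge. □

**Layered systems.** Both lower bounds use the following lemma.

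**Lemma 2.4.** *Let $E_1,\dots,E_P\subseteq E$ be disjoint and nonempty. Suppose that:*

1. *$|E_{j+1}|\ge2|E_j|$ for all $j<P$;*
2. *$|S\cap E_j|\le c(S)$ for all $S$ and $j$;*
3. *for some $K$, there is a random set of cost $K$ that contains each element of each $E_j$ with probability exactly $K/|E_j|$.*

*Then every $\sigma$-subset-competitive algorithm, even randomized and fractional, has $\sigma\ge P/2$.*

*Proof.* Request $E_1,\dots,E_P$ in order. Let $Y_j$ be the expected total charge on $E_j$, and let $Z_j:=Y_1+\dots+Y_j$. The first $j$ layers form an input in their own right, so $Z_j\ge\mathrm{LP}(E_j)\ge|E_j|$ by Item 2. With $1/|E_{P+1}|:=0$, the expected charge inside the random set is
$$K\sum_{j=1}^P\frac{Y_j}{|E_j|}=K\sum_{j=1}^PZ_j\left(\frac1{|E_j|}-\frac1{|E_{j+1}|}\right)\ge\frac{KP}2.$$
Thus, some subset of requests with optimum at most $K$ has expected charge at least $KP/2$. □

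The proof uses only that the charges on each prefix sum to at least its LP value. It therefore also applies to charges that increase later, and to the suitably scaled variables of an online packing algorithm.

## 3 Weighted Set Cover

In this section, we prove Theorems 1.1 and 1.2.

### 3.1 The Lower Bound

**The construction.** Fix $P\ge1$, and let $N:=2^P$ and $K:=P+2$. For $j\in[P]$, let $E_j:=\{j\}\times[K]\times[2^j]$. Call a map *balanced* if all points of its codomain have equally many preimages. Choose independent, uniformly random balanced maps $f_{j,i}:[N]\to[2^j]$ for $j\in[P]$ and $i\in[K]$.

The system consists of all singletons, each of cost $1$, and of the *main sets*
$$S_z:=\{(j,i,f_{j,i}(z)):j\in[P],\ i\in[K]\},\qquad z\in[N],$$
each of cost $K$. Note that $\log m=\Theta(P)$. We call layer $j$ *$t$-large* if $2^j\ge32t$.

**Lemma 3.1.** *With positive probability, for every $t\ge1$, every $T\subseteq[N]$ of size $t$, and every set $X$ of elements from $t$-large layers,*
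$$\sum_{z\in T}|S_z\cap X|<|X|+tK.$$

*Proof.* Fix $T$. We may assume that some layer is $t$-large, so $t\le N/32$. Reveal the values $f_{j,i}(z)$, for $z\in T$ and $t$-large $j$, one at a time. Call a value a *repeat* if it equals an earlier value of the same map. It suffices to show that there are fewer than $tK$ repeats.

Given the past, a value in layer $j$ is a repeat with probability at most $\frac{tN/2^j}{N-t}\le 2t/2^j$. These bounds sum to at most $tK/8$. Hence the probability of at least $tK$ repeats is at most
$$\frac{(tK/8)^{tK}}{(tK)!}\le(e/8)^{tK}\le2^{-tK}.$$
The union bound over $T$ gives $\sum_{t\ge1}N^t2^{-tK}=\sum_{t\ge1}4^{-t}<1$. □

**The algorithm.** Fix maps as in Lemma 3.1. Serve the first $K$ mistakes by singletons, and then run phases $t=1,2,4,\dots$. A phase starts at the first uncovered request after the preceding part of the run has ended. Phase $t$ works as follows.

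1. At the start, erase all marks and buy all singletons in layers that are not $t$-large.
2. Whenever a request is still uncovered, mark it and buy its singleton. Then buy every main set that has reached $2K$ marks.
3. End the phase after $tK$ marks.

*Proof of Theorem 1.1.* Lemma 2.4, applied with a uniformly random main set, gives $\sigma\ge P/2=\Omega(\log m)$. It remains to analyze the algorithm. It is optimal until the first phase starts, and $\mathrm{OPT}\ge K$ from then on.

In phase $t$, Step 1 costs at most $32tK$ and the marked singletons cost at most $tK$. Fewer than $t$ main sets are bought, since otherwise Lemma 3.1, applied to the marks, would give $2tK<tK+tK$. The phase thus costs at most $34tK$.

A main set contains at most $2K$ marks of a phase, because all its elements are covered once it is bought. Therefore, a completed phase $t$ certifies $\mathrm{OPT}\ge tK/2$. If $t$ is the last phase started, the total cost is at most $68tK$ and $\mathrm{OPT}\ge tK/4$. The algorithm is $272$-competitive. □

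### 3.2 The Upper Bound

*Proof of Theorem 1.2.* We let the fractional primal-dual algorithm of [5] pay for $A$. Put $\lambda:=2\beta\ln(2\beta)$. Keep a variable $y_q$ for each request, and define
$$x_S:=\frac1m\Big(\exp\Big(\sum_{q\in S}y_q/c(S)\Big)-1\Big).$$
Upon $(q,\pi)$, raise $y_q$ continuously from $0$ until $x(q)\ge1$ or $y_q=\pi/\lambda$. If $x(q)\ge1$, pass $q$ to $A$. Otherwise, pay the penalty. In both cases, set $\mathrm{oa}(q):=3\lambda y_q\le3\pi$.

While $y_q$ rises, the cost of $x$ grows at rate $\sum_{S\ni q}(x_S+1/m)\le2$. Since $x$ covers the requests passed to $A$, Lemma 2.3 bounds the cost of $A$ by $2\lambda\sum_qy_q$. The penalties total at most $\lambda\sum_qy_q$, so the amortization is valid. Finally, no $x_S$ ever exceeds $1$, so $\sum_{q\in S}y_q\le c(S)\ln(m+1)$. This gives (1) with $\sigma=3\lambda\ln(m+1)$. □

## 4 Unweighted Set Cover

In this section, all costs are $1$ and we prove Theorem 1.3. The proof of Theorem 1.4 appears in Appendix B.

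**Preliminaries.** Round $\beta$ up to an integer. For a sufficiently large absolute integer constant $C$, define
$$\ell:=\lceil\log\log(8m)\rceil,\qquad J:=(\ell+1)^{C\beta},\qquad h:=(4J)^\beta,\qquad r:=49\beta^2,$$
$$D:=16r^2J^2(8Jh)^r,\qquad G:=\beta^2h^\beta(D+1)^\beta.$$
Then $Gh=(\log\log m)^{O(\beta^5)}$. Call a collection of elements *coverable* if a single set contains it. The following structural lemma is proved in Appendix A.

**Lemma 4.1.** *Let $V\subseteq E$ satisfy $|V|\le m$ and $|S\cap V|\le h$ for every $S\in U$. Then there are out-neighborhoods $\Gamma(u)\subseteq V\setminus\{u\}$ of size at most $D$, for $u\in V$, such that every coverable $J$-subset of $V$ contains elements $u,v$ with $v\in\Gamma(u)$.*

**The Algorithm.** The algorithm maintains the set $V$ of its own mistakes. A *chain* is a sequence of elements of $V$, in order of arrival, on which a fresh copy of $A$ makes a mistake at every request. On a coverable chain, $A$ buys at most $\beta$ sets, so the chain has length at most $\beta$. Let $n_i:=(4J)^{i-1}$.

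```
Algorithm 1: Subset-competitive simulation of A
1  Initially V is empty and no chain is recorded.
2  Event Function UponRequest(q)
3      if q is covered then return charge 0.
4      Add q to V.
5      for i = 1, ..., β do
6          while some coverable W ⊆ V of size n_i contains
                 no recorded chain of length i do
7              For every chain τ of length i in W, record τ and buy A(τ).
8      return charge G.
```

The iteration with $i=1$ and $W=\{q\}$ covers $q$. It buys a new set, so $|V|\le m$ at all times.

**Analysis.** We show that every set contains few mistakes, and that the charges pay for the purchases.

**Lemma 4.2.** *Every call to UponRequest terminates. At all times and for every $i\le\beta$, each coverable subset of $V$ of size $n_i+1$ contains a chain of length $i+1$. In particular, $|S\cap V|\le n_\beta\le h$ for every $S\in U$.*

*Proof.* Suppose that all earlier calls have terminated. Consider a coverable subset of size $n_i+1$, and let $v$ be its last element. Before $v$ arrived, the other $n_i$ elements contained a recorded chain $\tau$ of length $i$, by the condition in Line 6. The algorithm had bought $A(\tau)$, yet $v$ was uncovered. Hence $\tau$ followed by $v$ is a chain.

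Consequently, every $W$ in Line 6 contains a chain of length $i$. This is trivial for $i=1$, and follows from $n_i\ge n_{i-1}+1$ for $i\ge2$. Each iteration thus records a new chain, and the current call terminates. The last claim holds because no coverable chain has length $\beta+1$. □

**Lemma 4.3.** *On every input, Algorithm 1 buys at most $G|V|$ sets.*

*Proof.* By Lemma 4.2, we can apply Lemma 4.1 to the final set $V$. There are $|V|$ iterations of Line 7 with $i=1$.

Consider an iteration with $i\ge2$. The arcs $u\to v$ with $v\in\Gamma(u)$ leave no independent set of size $J$ in $W$. By Turán's theorem, the underlying graph on $W$ has average degree at least $|W|/J-1=4n_{i-1}-1$. Hence some $u\in W$ has at least $n_{i-1}$ out-neighbors in $W$. By Lemma 4.2, $W\cap(\{u\}\cup\Gamma(u))$ contains a chain of length $i$, and this iteration records it for the first time.

There are at most $|V|(D+1)^i$ chains of length $i$ inside sets of the form $\{u\}\cup\Gamma(u)$. Thus, there are at most $\beta|V|(D+1)^\beta$ iterations overall. Each records at most $h^\beta$ chains and buys at most $\beta$ sets per chain. □

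*Proof of Theorem 1.3.* Lemma 4.3 shows that the charges form an online amortization. Lemma 4.2 gives (1) with $\sigma=Gh$.

For the prize-collecting problem, pass an uncovered request $(q,\pi)$ to Algorithm 1 with probability $p:=\min\{1,\pi/G\}$. Otherwise, pay the penalty and charge $\pi$. Conditioned on the past, the expected charge is at most $2Gp\le2\pi$. At most $h$ requests from any set are passed, so (1) holds with $\sigma=2Gh$. □

## 5 Discussion

On instances with an $O(1)$-competitive deterministic algorithm, the worst-case price of subset-competitiveness is $\Theta(\log m)$ with weights and $(\log\log m)^{\Theta(1)}$ without them. The lower bounds limit frameworks and analyses that commit to their charges. They do not rule out discrete-smooth algorithms obtained in other ways. It remains to locate the unweighted exponent between $\Omega(\sqrt\beta)$ and $O(\beta^5)$, and to decide whether the conversion can be made efficient.

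## References

[1] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *SIAM J. Comput.*, 39(2):361–370, 2009.

[2] A. Jabal Ameli, L. Sanità, and M. Venzin. Learning-augmented online covering problems. arXiv:2507.06032, 2025.

[3] Y. Azar, D. Panigrahi, and N. Touitou. Online graph algorithms with predictions. In *SODA*, pages 35–66, 2022.

[4] Y. Azar, D. Panigrahi, and N. Touitou. Discrete-smoothness in online algorithms with predictions. In *NeurIPS*, 2023.

[5] N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. *Math. Oper. Res.*, 34(2):270–286, 2009.

[6] P. Erdős and G. Szekeres. A combinatorial problem in geometry. *Compositio Math.*, 2:463–470, 1935.

[7] A. Gupta and V. Nagarajan. Approximating sparse covering integer programs online. *Math. Oper. Res.*, 39(4):998–1011, 2014.

[8] O. Janzer and B. Sudakov. Resolution of the Erdős–Sauer problem on regular subgraphs. *Forum Math. Pi*, 11, 2023. arXiv:2204.12455.

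[9] N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[10] L. Pyber, V. Rödl, and E. Szemerédi. Dense graphs without 3-regular subgraphs. *J. Combin. Theory Ser. B*, 63(1):41–54, 1995.

## A Proof of Lemma 4.1

We need a folklore fact of Erdős–Szekeres type [6].

**Lemma A.1.** *Let $s\ge1$ and $k\ge0$ be integers. Every set of more than $(k+1)^{s-1}$ integers with diameter less than $2^k$ contains $a_0<\dots<a_s$ such that $a_{j+1}-a_0\ge2(a_j-a_0)$ for all $j<s$.*

*Proof.* Let $F(s,k)$ be the largest size of a set with diameter less than $2^k$ and no such sequence. Then $F(1,k)=F(s,0)=1$. For $s\ge2$ and $k\ge1$, split such a set at the midpoint of its extremes. A sequence $a_0,\dots,a_{s-1}$ in the lower half could be extended by the maximum of the set. Hence, by induction,
$$F(s,k)\le F(s-1,k-1)+F(s,k-1)\le k^{s-2}+k^{s-1}\le(k+1)^{s-1}.\qquad\square$$

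*Proof of Lemma 4.1.* We may assume that $V$ has a coverable $J$-subset. Let
$$\delta:=\frac{J^2}{D}=\frac1{16r^2(8Jh)^r}.$$
Consider the following zero-sum game. The maximizer chooses, for each $u\in V$, a probability distribution $\varphi_u$ on $V\setminus\{u\}$. The minimizer chooses a coverable $J$-subset $W\subseteq V$. The payoff is $\sum_{u\in W}\sum_{v\in W\setminus\{u\}}\varphi_u(v)$.

If the value is at least $\delta$, take an optimal $\varphi$ and let $\Gamma(u):=\{v:\varphi_u(v)\ge1/D\}$. This proves the lemma. Otherwise, the minimax theorem gives a random coverable $J$-subset $W$ with
$$\sum_{u\in V}\rho(u)<\delta,\qquad\text{where }\rho(u):=\max_{v\ne u}\Pr[u,v\in W].$$
We show that this contradicts the competitiveness of $A$.

Write $\mu(u):=\Pr[u\in W]$, so that $\sum_u\mu(u)=J$. Call $u$ *good* if $\mu(u)\ge1/(4m)$ and $\rho(u)\le4\delta\mu(u)$. The elements that fail each condition have total $\mu$-mass at most $1/4$. Thus, all elements of $W$ are good with probability at least $1/2$.

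Let *class* $V_a$ consist of the good elements with $2^{-a-1}<\mu(u)\le2^{-a}$. Every good element is in a class with $0\le a<2^\ell$, and
$$\sum_a|V_a|\,2^{-a}\le2J.\tag{2}$$
At least one of the following two cases holds.

**Case 1: with probability at least $1/4$, $W$ contains $r$ elements of one class.**

*Regularizing.* On this event, choose such an $r$-subset of $W$. Let $\nu(\gamma)$ be the probability that the subset $\gamma$ is chosen. By (2), some nonempty class $V_a$ carries total $\nu$-mass at least $|V_a|2^{-a}/(8J)$. Restrict attention to this class.

Repeatedly delete an element whose degree $\sum_{\gamma\ni v}\nu(\gamma)$ is below $2^{-a}/(8J)$, together with the subsets containing it. These deletions cannot remove all the mass. Multiply the surviving weights by $2^a/h$, and keep calling them $\nu$. For distinct surviving elements $u,v$, we then have
$$p_v:=\sum_{\gamma\ni v}\nu(\gamma)\in\Big[\frac1{8Jh},\frac1h\Big],\qquad\sum_{\gamma\ni u,v}\nu(\gamma)\le4\delta.\tag{3}$$

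Go through the surviving elements in a fixed order, and request each $v$ independently with probability $p_v$. Let $X$ be the requested set, and let $M:=\mathbb E|X|=r\sum_\gamma\nu(\gamma)>0$.

*The cost of $A$.* Whether $v$ is covered before its turn is independent of whether it is requested. The final solution covers at most $h\cdot A(X)$ elements of $V$, and $p_v\le1/h$. So the expected number of requests covered on arrival is at most $\mathbb E\,A(X)$. The same bound holds for the expected number of mistakes. Hence $\mathbb E\,A(X)\ge M/2$.

*The cost of the optimum.* For each surviving $\gamma$, place fractional weight
$$\xi_\gamma:=\frac{\nu(\gamma)\,\mathbf 1[\gamma\subseteq X]}{\prod_{u\in\gamma}p_u}\le\nu(\gamma)(8Jh)^r$$
on a set containing $\gamma$. The expected total weight is $M/r$.

Condition on $v\in X$. The sum $\sum_{\gamma\ni v}\xi_\gamma$ then has mean $1$. Two of its terms are independent unless their subsets share an element other than $v$. By (3), its variance is at most
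$$\sum_{\gamma\ni v}\mathbb E[\xi_\gamma\mid v\in X]\cdot r\cdot4\delta\,(8Jh)^r=\frac1{4r}.$$
By Chebyshev's inequality, $v$ has fractional coverage below $1/2$ with conditional probability at most $1/r$. Observation 2.2 with $\lambda=\sqrt r=7\beta$ now gives
$$\mathbb E\,\mathrm{OPT}(X)\le M\Big(\frac1{\sqrt r}+\frac1r+e^{-\sqrt r/2}\Big)\le\frac{3M}{7\beta}.$$
Thus $\mathbb E\,A(X)\le3M/7<M/2$, a contradiction.

**Case 2: with probability at least $1/4$, $W$ meets at least $J/r$ classes.**

*Choosing the classes.* Let
$$\eta:=2^{-\ell(2\beta+1)}/4,\qquad g:=\lceil4\log(8J\beta h/\eta)\rceil\ge16.$$
We have $rg=O(C\beta^4\ell)\le O(C)\cdot(\ell+1)^{5\beta}$. So $J/(rg)>(\ell+1)^{6\beta}$ when $C$ is a large enough absolute constant.

Keep every $g$-th class met by $W$, and apply Lemma A.1 with $s=6\beta$ to their indices. Then keep every third term of the resulting sequence, starting with the first. This gives indices $a_0<\dots<a_{2\beta}$ whose offsets $d_j:=a_j-a_0$ satisfy
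$$d_1\ge g,\qquad d_{j+1}\ge8d_j.$$

There are at most $2^{\ell(2\beta+1)}$ possible index sequences, so one of them occurs with probability at least $\eta$. Condition on it, and pick an element $v_j\in W\cap V_{a_j}$ for each $j\in[2\beta]$. We obtain a random coverable tuple $(v_1,\dots,v_{2\beta})$ with
$$\Pr[v_j=v]\le2^{-a_j}/\eta\qquad\text{for all }j\text{ and }v.\tag{4}$$

*The input.* Draw $k:=2^{a_0}$ independent tuples, and let $X_j$ be the set of their $j$-th coordinates. In stage $j=1,\dots,2\beta$, request $X_j$ according to a fixed order on $V$. The optimum is at most $k$, so $A$ buys at most $\beta k$ sets. Therefore, in every outcome, some stage has at most $k/2$ mistakes. Let $B_j$ be the event that stage $j$ does. We show that $\sum_j\Pr[B_j]<1$.

*Compression.* If $B_j$ occurs, the mistakes of stage $j$ are exactly the $j$-th coordinates of the tuples indexed by some $I\subseteq[k]$ with $|I|\le k/2$. By laziness, running $A$ on $X_1,\dots,X_{j-1}$ and then on these mistakes reproduces its solution after stage $j$. This solution has at most $\beta k$ sets and covers $X_j$.

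Now fix $I$, and fix candidates $Y_i\subseteq V_{a_i}$ of size at most $k$ in place of $X_i$, for each $i<j$. The solution computed from the candidates and the tuples in $I$ is independent of the other tuples. If it has at most $\beta k$ sets, then by (4) it covers the $j$-th coordinate of each other tuple with probability at most
$$\beta kh\cdot2^{-a_j}/\eta=(\beta h/\eta)\,2^{-d_j}\le2^{-3d_j/4}.$$
It therefore covers all of these coordinates with probability at most $2^{-3kd_j/8}$.

There are at most $2^k$ choices of $I$. By (2), $|V_{a_i}|\le J2^{a_i+1}$, so the number of choices of $Y_i$ is at most
$$\big(eJ2^{a_i+1}/k\big)^k\le(8J\,2^{d_i})^k\le2^{5kd_i/4}.$$
Since $\sum_{i<j}d_i\le d_j/7$ and $d_j\ge16$, the union bound gives
$$\Pr[B_j]\le2^{k(1+5d_j/28-3d_j/8)}\le2^{-d_j/8}.$$
As $d_j\ge16\cdot8^{j-1}$, these probabilities sum to less than $1$, a contradiction. □

## B Proof of Theorem 1.4

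### B.1 The Construction

Fix any integer $\ell\ge b$, and let
$$\varepsilon:=\frac1{4b+2},\qquad\Lambda:=\frac{16}\varepsilon,\qquad g_i:=\ell\Lambda^i.$$
The *nodes* are the subsets $u\subseteq[\ell]$ of size at most $b$. They form a tree of depth $b$ rooted at $\emptyset$, in which the parent of $u$ is $u\setminus\{\min u\}$. We put $\min\emptyset:=\ell+1$. The *height* of $u$ is
$$a(u):=g_{\ell+1}-\sum_{i\in u}g_i.$$
The heights are distinct positive integers.

Give each node $u$ its own layer $E_u$ of $2^{a(u)}$ elements. For each non-root $u$, independently choose a uniformly random balanced map from the layer of its parent to $E_u$. Draw an arc from each element to each of its images.

For each $z\in E_\emptyset$, the system has one set, consisting of $z$ and all elements reachable from it. Thus, every set has exactly one element in each layer. A set containing an element also contains everything reachable from that element. Moreover, $m=2^{g_{\ell+1}}$, so $\log\log m=O_b(\ell)$.

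For $0\le i<\min u$, the *zone* $Z(u,i)$ consists of the nodes $u\cup v$ with $v\subseteq[i]$. These nodes form a subtree rooted at $u$. We identify a zone with the union of its layers.

**Lemma B.1.** *With positive probability, the following holds for every zone $Z(u,i)$ with $i\ge1$. Any $t$ elements of the zone, where $1\le t\le2^{a(u)-g_{i+1}/2}$, span fewer than $(1+\varepsilon)t$ arcs.*

*Proof.* A random balanced map from $N'$ points to $N''$ points takes prescribed values at $s$ distinct points with probability at most
$$(N'/N'')^s\,\frac{(N'-s)!}{N'!}\le(e/N'')^s.$$

Let $N:=2^{a(u)}$, $\theta:=t/N$ and $s:=\lceil(1+\varepsilon)t\rceil$. The zone has at most $2N$ elements, and each of its layers has at least $N4^{-g_i}$. There are at most $(2e/\theta)^t$ choices of $t$ elements, and at most $\binom{t^2}s\le(et)^s$ choices of $s$ arcs among them. The failure probability for this zone and this $t$ is therefore at most
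$$(2e/\theta)^t\big(e^24^{g_i}\theta\big)^s\le\big(2e^5\,16^{g_i}\theta^\varepsilon\big)^t\le2^{(9-4g_i)t}\le2^{-3\ell t}.$$
Here we used $e^24^{g_i}\theta\le1$ and $\theta^\varepsilon\le2^{-8g_i}$. The sum over $t\ge1$ and at most $\ell2^\ell$ zones is less than $1$. □

**Lemma B.2.** *For every integer $\kappa\ge0$, the nodes of height above $\kappa$ are contained in at most $b+1$ disjoint zones $Z(u,i)$, each satisfying $i=0$ or $a(u)-g_{i+1}\ge\kappa$.*

*Proof.* Start at the root. At a node $u$, select the zone $Z(u,i)$ with the largest $i<\min u$ that satisfies the condition. The other descendants of $u$ lie in the subtrees of its children $u\cup\{j\}$ with $j>i$. For $j\ge i+2$, maximality gives $a(u)-g_j\le a(u)-g_{i+2}<\kappa$, so that subtree can be ignored. Continue at $u\cup\{i+1\}$ if it is a child of $u$, and otherwise stop. The process visits at most $b+1$ nodes. □

### B.2 The Algorithm

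Fix maps as in Lemma B.1. The algorithm runs phases $\kappa=0,1,\dots$, each started by an uncovered request. Phase $\kappa$ uses the zones of Lemma B.2 and works as follows, where $k:=2^\kappa$.

1. At the start, erase all marks and cover every element in layers of height at most $\kappa$.
2. Whenever a request is still uncovered, mark it and buy a set containing it.
3. Call an element of a zone a *fork* if two different arcs leaving it begin paths within that zone that end at marked elements. After each mark, buy a set containing each new fork.
4. End the phase after $k$ marks.

**Lemma B.3.** *Phase $\kappa$ costs at most $6k$.*

*Proof.* Steps 1 and 2 cost at most $2k$ and $k$, respectively. It suffices to show that a zone $Z(u,i)$ with $k'\ge1$ marks has fewer than $3k'$ forks. If $i=0$, it has none.

Otherwise, suppose that it has $3k'$ forks. Choose two witnessing paths for each, and let $T$ be the set of elements on these paths. Each path has at most $b$ arcs, so
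$$t:=|T|\le3(2b+1)k'\le2^{\kappa+g_{i+1}/2}\le2^{a(u)-g_{i+1}/2}.$$
Within $T$, every unmarked element has an outgoing arc, and every chosen fork has two. Hence $T$ spans at least $t-k'+3k'$ arcs. Since $\varepsilon t\le3k'/2$, this exceeds $(1+\varepsilon)t$, contradicting Lemma B.1. □

**Lemma B.4.** *Every set $S$ contains at most $(b+1)^2$ marks of a phase.*

*Proof.* Let $q_1,q_2,\dots$ be the marks of $S$ in one zone, in order of arrival. Let $u_j$ be the lowest common ancestor of the nodes of $q_1,\dots,q_j$. It belongs to the zone. Let $y_j$ be the element of $S$ in $E_{u_j}$. We claim that $y_j$ is covered once $q_j$ has been handled.

This is clear for $y_1=q_1$. If $y_j$ is covered, then so are all elements of $S$ in the subtree of $u_j$. Hence $q_{j+1}$ lies outside that subtree, and $u_{j+1}$ is a proper ancestor of $u_j$. The element $y_{j+1}$ is then either $q_{j+1}$ itself or a fork, with paths to $q_1$ and $q_{j+1}$. In both cases it becomes covered, which proves the claim.

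The nodes $u_j$ strictly ascend in a tree of depth $b$, so each of the at most $b+1$ zones contributes at most $b+1$ marks. □

*Proof of Theorem 1.4.* Let $\kappa$ be the last phase started, and let $k=2^\kappa$. By Lemma B.3, the total cost is at most $12k$. Lemma B.4, applied to the preceding phase, gives $\mathrm{OPT}\ge k/(2(b+1)^2)$, and this bound is trivial when $\kappa=0$. The algorithm is thus $24(b+1)^2$-competitive.

Finally, order the layers by size. Since the maps are balanced, a uniformly random set has a uniformly random element in each layer. Lemma 2.4 applies with $K=1$ and gives
$$\sigma\ge\frac12\binom\ell b=\Omega_b\big((\log\log m)^b\big).\qquad\square$$
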